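# A Critical Dimension for Function-Space Variational Inference with Random Measurement Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space variational inference is often run with a surrogate objective, in which the Kullback-Leibler (KL) divergence between processes is replaced by its average over random measurement sets of $m$ points. We ask whether the optimum of this surrogate learns the regression function as the data set grows. For a flexible variational family and a Matérn prior of smoothness $\nu$, or a squared-exponential prior ($\nu=\infty$), we show that the predictive variance vanishes if and only if the input dimension satisfies $d\le 2\min(\nu,1)$. Above this dimension the variance has a floor, whatever the data and whatever the weight on the KL term. For Matérn priors the floor has the sharp order $m^{-2\nu/d}$. In the same regime, the predictive mean interpolates the training data but converges to the wrong limit for every non-zero regression function, even without noise.

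## 1 Introduction

The KL divergence between two stochastic processes is a supremum over finite sets of inputs. To obtain a trainable objective, Sun et al. (2019) replace the supremum by an expectation over *measurement sets*, each made of some training inputs and some uniformly drawn points. They prove that this recovers a Gaussian posterior exactly when every measurement set contains all the training inputs. Shi et al. (2019) observe that subsampling destroys this guarantee. Burt et al. (2020) separate the approximation, which they call RandA, from errors in gradient estimation, and find empirically that it overfits. Later work changes the estimator or the divergence (Rudner et al., 2022; Cinquin and Bamler, 2025). We know of no large-sample analysis of the RandA optimum itself.

We ask whether enough data can compensate for measurement sets of a fixed size. There is reason to hope so. The likelihood uses every observation, and any test point is sometimes measured together with a very close training input. We show that the answer depends on the input dimension. For a Matérn prior with $\nu>1$ and $N$ observations, the average predictive variance decays at least polynomially in $N$ when $d=1$, only logarithmically when $d=2$, and not at all when $d\ge3$. In the last case we also identify the limit of the predictive mean and prove that it is biased. All proofs are in the appendices.

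The closest phenomena we know of lie outside variational inference. Inverse-distance weighting (Shepard, 1968) localizes only when its weights are non-integrable, the borderline case being the estimator of Devroye et al. (1998). Graph Laplacian regularization produces spikes at a fixed set of labels as unlabelled data accumulate (Nadler et al., 2009). In our problem the weights are entries of inverse kernel matrices, the unknown is a whole stochastic process, and the failure persists as the number of labels tends to infinity.

## 2 Background

**Notation.** Let $\mathcal X=[0,1]^d$. Unlabelled integrals are over $\mathcal X$, and $\|\cdot\|$ is the $L^2(\mathcal X)$ norm. The prior $P$ is a centred Gaussian process whose kernel $k$ has unit variance and arbitrary length-scales. It is either Matérn with smoothness $\nu\in(0,\infty)$, or squared-exponential, in which case we write $\nu=\infty$. We set
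$$\alpha=\min(\nu,1).$$
Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. For a finite set $A$, $K_A$ is the kernel matrix, $f_A$ is the vector of values of $f$, and $v_P(x\mid A)$ is the prior variance of $f(x)$ given $f_A$.

An approximate posterior $Q$ is a law on $C(\mathcal X)$ with $\mathbb E_Q\|f\|_\infty^2<\infty$. It has marginals $Q_A$, mean function $\mu_Q$, variance function $v_Q$ and average variance $\bar v_Q=\int v_Q$. Positive constants $c,C$ depend only on $k$ and $d$ unless we say otherwise.

**The entropy power inequality.** We write $\mathrm{Ent}$ for differential entropy. The following result lets us treat non-Gaussian $Q$.

**Proposition 1 (Conditional entropy power inequality; El Gamal and Kim, 2011, §2.2).** *Let $(X,Y)$ have finite entropy and second moments, with $X$ scalar, and let $Z\sim\mathcal N(0,w)$ be independent of it. Then $e^{2\mathrm{Ent}(X+Z\mid Y)}\ge e^{2\mathrm{Ent}(X\mid Y)}+2\pi e w$.*

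**Random measurement sets.** We observe $(x_i,y_i)_{i=1}^N$, with distinct inputs in $\mathcal X$. A measurement set is $A=S\cup U$. Here $S$ is a uniformly random subset of $b\ge1$ training inputs, and $U=\{u_1,\dots,u_r\}$ consists of $r\ge1$ independent uniform points, drawn independently of $S$. We put $m=b+r$. The objective is
$$\mathcal L(Q)=\sum_{i=1}^N\mathbb E_Q\log\mathcal N(y_i;f(x_i),\sigma^2)-\lambda\,\mathbb E_A\,\mathrm D_{KL}(Q_A,P_A),\qquad\lambda>0.\tag{1}$$
RandA has $\lambda=1$ and $b=r$. The weighting used by Sun et al. (2019) corresponds to $\lambda=N/b$. Their guarantee is the following.

**Proposition 2 (Sun et al., 2019, Corollary 3).** *If $b=N$, $r\ge2$ and $\lambda=1$, then the maximizer of (1) over Gaussian processes is the exact posterior.*

**Flexible variational families.** We want to study the objective without the influence of a particular parameterization. We call a family $\mathcal Q$ *flexible* if there is a linear space $\mathcal F\subset C(\mathcal X)$, containing the restrictions of a dense subspace of $H$, such that:

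1. $\mu_Q\in\mathcal F$ for every $Q\in\mathcal Q$;
2. $\mathcal Q$ is closed under adding an independent finite sum $\sum_j\Theta_j\phi_j$, with $\phi_j\in\mathcal F$ and $\Theta$ Gaussian (possibly deterministic);
3. $\mathcal Q$ is closed under the shrinkage $f\mapsto\mu_Q+t(f-\mu_Q)$ for $0<t<1$;
4. for every data set, $\mathcal L$ is finite somewhere on $\mathcal Q$.

Examples are all approximate posteriors, all Gaussian ones, and full-covariance linear models with arbitrarily many radial basis features (Appendix A.2). We fix a flexible family throughout. A maximizer need not exist, so we state results in terms of the optimality gap
$$\Delta(Q)=\lambda^{-1}\Big(\sup_{\mathcal Q}\mathcal L-\mathcal L(Q)\Big),\qquad Q\in\mathcal Q.$$

## 3 Properties of the optimal approximate posterior

We first treat the variance above the critical dimension, then the dimensions $d\le2\alpha$, and finally the mean.

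**A floor on the predictive variance.** Define
$$\kappa(x)=\mathbb E\left[\frac1{v_P(x\mid S\cup\{u_2,\dots,u_r\})}\right].$$
Thus $1/\kappa(x)$ is the harmonic mean of the variances left at $x$ after observing $m-1$ random points without noise. Any predictive variance below this level costs objective value.

**Proposition 3.** *If $\int\kappa<\infty$, then every $Q\in\mathcal Q$ satisfies*
$$\Delta(Q)\ge\frac r2\int_{\{\kappa v_Q<1\}}\big(\kappa v_Q-1-\log(\kappa v_Q)\big).$$

The proof adds fine-scale noise that vanishes at the training inputs. This gains entropy and leaves the likelihood unchanged.

It remains to control $\kappa$. A single point at distance $t$ from $x$ contributes a precision of about $t^{-2\alpha}$, which is integrable when $d>2\alpha$. For smooth priors, clusters of points can contribute far more. We show that they are too rare to move the threshold.

**Proposition 4.** *Suppose $d>2\alpha$ and $\nu<\infty$. For every data set, all $b,r,\lambda,\sigma$, and every $Q\in\mathcal Q$,*
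$$\int\log_+\frac{m^{-2\nu/d}}{v_Q}\le C+\frac{2\Delta(Q)}r,\qquad\text{and hence}\qquad\bar v_Q\ge c\,m^{-2\nu/d}e^{-2\Delta(Q)/r}.$$
*For $\nu=\infty$ and $d\ge3$, the same holds with $m^{-2\nu/d}$ replaced by $1$ and constants that also depend on $m$.*

**Remark.** The bound does not involve $N$. Its first form shows that, for fixed $m$ and bounded $\Delta$, the variance cannot tend to zero on any set of positive volume. The proofs use only that the likelihood is bounded and depends on $f$ through its values at the training inputs. Propositions 3 and 4 therefore also cover binary classification.

The dependence on $m$ cannot be improved.

**Proposition 5.** *Suppose $\nu<\infty$, $b=r$, and the inputs are i.i.d. uniform. With probability at least $1-Cme^{-cN/m}$, every $Q\in\mathcal Q$ with $\Delta(Q)\le m$ satisfies*
$$\bar v_Q\le C\big(m^{-2\nu/d}+\lambda\sigma^2m/N\big).$$

**Remark.** Fix $\lambda$ and $\sigma$, and let $d>2\alpha$. Propositions 4 and 5 give $\bar v_Q\asymp m^{-2\nu/d}$ throughout the range $m\le N^{d/(2\nu+d)}$. To bring the variance down to the usual nonparametric level $N^{-2\nu/(2\nu+d)}$, measurement sets of size of order $N^{d/(2\nu+d)}$ are necessary and sufficient. The same threshold is known for the number of spectral inducing variables in sparse variational inference (Nieman et al., 2023).

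**Low dimensions.** When the precision is not integrable, rare close pairs tie the test points to the data.

**Proposition 6.** *Suppose $d\le2\alpha$ and the inputs are i.i.d. uniform. Fix $b,r,\lambda,\sigma$, and let $Q_N\in\mathcal Q$ satisfy $\Delta(Q_N)\le m$. As $N\to\infty$:*

1. *$\bar v_{Q_N}\to0$ almost surely. If $y_i=f_0(x_i)$ with $f_0\in H$, then also $\|\mu_{Q_N}-f_0\|\to0$ almost surely.*
2. *If $\nu>1$, then almost surely $\bar v_{Q_N}=O(N^{-1/2})$ for $d=1$, and $\bar v_{Q_N}=O(1/\log N)$ for $d=2$.*
3. *If $d=2$ and $\nu<\infty$, then $1/\bar v_{Q_N}=O_{\mathbb P}\big((\log N)^{m-1}\big)$.*

Together, Propositions 4 and 6 show that the variance vanishes exactly when $d\le2\alpha$.

**The predictive mean.** Above the critical dimension, the point predictions fail too.

**Proposition 7.** *Suppose $d>2\alpha$, and fix $b,r,\lambda,\sigma$. There is a compact linear operator $T$ on $L^2(\mathcal X)$, depending only on $k,d,b,r$, with the following properties.*

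1. *For some $c_m>0$, $\|f_0-Tf_0\|\ge c_m\|f_0\|$ for all $f_0\in L^2(\mathcal X)$.*
2. *Let the inputs be i.i.d. uniform and $y_i=f_0(x_i)+\epsilon_i$, with $f_0\in L^2(\mathcal X)$. Let the errors be i.i.d., independent of the inputs, and centred with variance $\sigma_0^2\in[0,\infty)$. If $\Delta(Q_N)\to0$ in probability, then in probability*
$$\sum_{i=1}^N\big(y_i-\mu_{Q_N}(x_i)\big)^2\to0\qquad\text{and}\qquad\|\mu_{Q_N}-Tf_0\|\to0.$$

**Remark.** The only regression function that is learned consistently is zero. This holds even though the measurement points and the training inputs have the same distribution. Since $T$ is compact, $\|Tf_n\|\to0$ along any orthonormal sequence, so high-frequency signals are lost almost entirely.

## 4 Implications for Benchmarking

**A solvable case.** When $r=1$, the operator $T$ is explicit. Let $S$ consist of $b$ uniform points, and let $\hat f_S$ be the noise-free Gaussian process interpolant of $f_0$ on $S$. Then (Appendix D.1)
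$$Tf_0(x)=\frac{\mathbb E\big[\hat f_S(x)/v_P(x\mid S)\big]}{\mathbb E\big[1/v_P(x\mid S)\big]}.\tag{2}$$
This is the mean of a generalized product of experts (Cao and Fleet, 2014), with infinitely many experts that each see $b$ observations. Bachoc et al. (2017) and Liu et al. (2018) study the consistency of such aggregation rules over partitions of the data. Equation (2) can be evaluated by Monte Carlo, and so gives a reference against which an implementation can be checked.

**Dependent measurement points.** The floor relies on $S$ and $U$ being independent. If $A$ instead consists of one uniform point and its nearest training input, the variance vanishes in every dimension with $m=2$ (Appendix C.4). We do not claim that this choice approximates the exact posterior well.

**Conclusions.** Above the critical dimension, the optimum of (1) overfits and underfits at once. At the training inputs its residuals vanish and its average variance is $O(1/N)$ (Lemma 4). Elsewhere it stays biased and uncertain.

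Two common features of benchmarks can hide this. One-dimensional examples with $\nu\ge1/2$ lie on the favourable side of the threshold. A small feature set, as in the benchmark of Burt et al. (2020), restricts the fine-scale behaviour that the objective rewards. Varying the dimension and the number of features would test for both effects.

Our results concern near-optimal solutions of (1), without jitter and under non-degenerate priors. They do not determine what a fixed architecture finds after finitely many gradient steps. They do show that a solution whose average variance is a factor $F$ below the floor $cm^{-2\nu/d}$ is at least $(\lambda r/2)\log F$ nats short of the optimum.

## References

- R. Adams and J. Fournier. *Sobolev Spaces*. Academic Press, 2003.
- F. Bachoc, N. Durrande, D. Rullière and C. Chevalier. Properties and comparison of some Kriging sub-model aggregation methods. arXiv:1707.05708, 2017.
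- D. Burt, S. Ober, A. Garriga-Alonso and M. van der Wilk. Understanding variational inference in function-space. arXiv:2011.09421, 2020.
- Y. Cao and D. Fleet. Generalized product of experts for automatic and principled fusion of Gaussian process predictions. arXiv:1410.7827, 2014.
- T. Cinquin and R. Bamler. Well-defined function-space variational inference in Bayesian neural networks via regularized KL-divergence. *UAI*, 2025.
- L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.*, 1998.
- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- H. Liu, J. Cai, Y. Wang and Y.-S. Ong. Generalized robust Bayesian committee machine for large-scale Gaussian process regression. *ICML*, 2018.
- B. Nadler, N. Srebro and X. Zhou. Statistical analysis of semi-supervised learning: the limit of infinite unlabelled data. *NIPS*, 2009.
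- D. Nieman, B. Szabó and H. van Zanten. Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression. *Electron. J. Stat.*, 2023.
- T. Rudner, Z. Chen, Y. W. Teh and Y. Gal. Tractable function-space variational inference in Bayesian neural networks. *NeurIPS*, 2022.
- D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.
- J. Shi, M. E. Khan and J. Zhu. Scalable training of inference networks for Gaussian-process models. *ICML*, 2019.
- M. Stein. *Interpolation of Spatial Data*. Springer, 1999.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- S. Sun, G. Zhang, J. Shi and R. Grosse. Functional variational Bayesian neural networks. *ICLR*, 2019.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## Appendix A. Definitions and Lemmas

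### A.1 Standard facts

We use the following properties of the kernels (Stein, 1999; Adams and Fournier, 2003; Wendland, 2005; Steinwart and Christmann, 2008).

**(K1)** For distinct points, $K_A$ is invertible and $z^\top K_A^{-1}z=\min\{\|g\|_H^2:g_A=z\}$. Also $(K_A^{-1})_{aa}=1/v_P(a\mid A\setminus\{a\})$. The space $H$ is dense in $C(\mathcal X)$, and $\|g\|_\infty\le\|g\|_H$.

**(K2)** If $\nu<\infty$, then $H$ is the Sobolev space of order $s=\nu+d/2$, with an equivalent norm. Hence $\|gg'\|_H\le C\|g\|_H\|g'\|_H$, and $\|G((\cdot-x)/h)\|_H^2\le Ch^{-2\nu}\|G\|_H^2$ for $h\le1$. If $\nu=\infty$, then $H$ contains $k(0,\cdot)p$ for every polynomial $p$.

**(K3)** We have $2-2k(x,x')\le\gamma(|x-x'|)$, where $\gamma(t)=Ct^{2\alpha}$ for $\nu\ne1$ and $\gamma(t)=Ct^2\log(e+1/t)$ for $\nu=1$. This function is increasing, and $\gamma(Lt)\le L^2\gamma(t)$ for $L\ge1$.

We also use the identity
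$$\mathrm D_{KL}(Q_A,P_A)=-\mathrm{Ent}(f_A)+\tfrac12\mathbb E_Q\big[f_A^\top K_A^{-1}f_A\big]+\tfrac12\log\det(2\pi K_A).\tag{3}$$
In the proofs we may assume $\mathcal L(Q)>-\infty$, as otherwise $\Delta(Q)=\infty$. Then $\mathrm{Ent}(f_A)$ is finite for almost every $A$, and $v_Q>0$ almost everywhere.

### A.2 Flexible families

The family of all approximate posteriors and the family of all Gaussian ones contain $P$. Both are flexible, with $\mathcal F=C(\mathcal X)$.

For the linear models, let $\mathcal F$ be the span of all translates of a Gaussian radial basis function, taken to be $k(0,\cdot)$ if $\nu=\infty$. This span is dense in $H$; for $\nu<\infty$, this is because the Fourier transform of a Gaussian has no zeros. Conditions 1–3 are immediate.

For condition 4, centre features $\phi_j$ at the training inputs and at a set $U_0$ of $r$ further points, and take standard normal weights. The covariance $\Sigma_A$ satisfies $\mathrm{tr}(K_A^{-1}\Sigma_A)\le\sum_j\|\phi_j\|_H^2$, and $\det K_A\le1$. For each $S$, $\det\Sigma_A$ is a real-analytic function of $U\in\mathbb R^{dr}$ that is non-zero at $U_0$. Its logarithm is therefore locally integrable, so the expected KL divergence is finite.

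**Lemma 1.** *Each $g\in H$ is a limit in $H$, and each $g\in C(\mathcal X)$ is a uniform limit, of elements of $\mathcal F$ that agree with $g$ at the training inputs.*

*Proof.* Let $H_0$ be the dense subspace of $H$ contained in $\mathcal F$. It is also dense in $C(\mathcal X)$. Evaluation at the training inputs maps $H_0$ onto a dense subspace of $\mathbb R^N$, hence onto $\mathbb R^N$. Choose $e_i\in H_0$ with $e_i(x_j)=\delta_{ij}$. If $g_n\in H_0$ converges to $g$, then so does $g_n+\sum_i(g-g_n)(x_i)e_i$. ∎

### A.3 Conditional precisions

Bounding a conditional variance by means of a bump function is standard in kernel interpolation. For smooth kernels we need a bound with one mildly singular factor per point.

**Lemma 2.** *Let $B\subset\mathcal X$ be finite and $x\in\mathcal X\setminus B$. If $\nu<\infty$ and $0<h\le1$, then*
$$\frac1{v_P(x\mid B)}\le Ch^{-2\nu}\prod_{a\in B}\big(1+\omega_h(x-a)\big),\qquad\omega_h(z)=C\Big(\frac h{|z|}\Big)^{2\alpha}\mathbf 1\{|z|<h\}.\tag{4}$$
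*For every $\nu\in(0,\infty]$ and $|B|<m$,*
$$\frac1{v_P(x\mid B)}\le C_m\prod_{a\in B}|x-a|^{-2\alpha}.\tag{5}$$

*Proof.* By (K1), it suffices to bound $\|g\|_H^2$ for some $g$ with $g(x)=1$ and $g_B=0$. Fix a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$.

If $\nu<1$, take $g=\chi((\cdot-x)/t)$ with $t=\min(h,\mathrm{dist}(x,B))$. Then $\|g\|_H^2\le Ch^{-2\nu}(h/t)^{2\nu}$, which gives (4).

If $1\le\nu<\infty$, put $z_a=(a-x)/h$ and
$$G(z)=\chi(z)\prod_{a:\,|z_a|<1}\chi(z)\Big(1-\frac{\langle z,z_a\rangle}{|z_a|^2}\Big).$$
Then $G(0)=1$, and $G(z_a)=0$ for all $a\in B$. The factor indexed by $a$ has norm at most $C/|z_a|$. By (K2), $g=G((\cdot-x)/h)$ gives (4).

Taking $h=1$ gives (5) for $\nu<\infty$, since $\mathcal X$ is bounded. For $\nu=\infty$, take $g=k(x,\cdot)\,p(\cdot-x)$ with $p(z)=\prod_{a\in B}(1-\langle z,a-x\rangle/|a-x|^2)$. The coefficients of $p$ are bounded by $C_m\prod_a|x-a|^{-1}$. By stationarity $\|g\|_H=\|k(0,\cdot)p\|_H$, which is a norm on the finite-dimensional space of polynomials of degree below $m$. This proves (5). ∎

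## Appendix B. Lower bounds on the variance

### B.1 Preliminaries

**Lemma 3.** *Let $Z=\sum_j\Theta_j\phi_j$, with $\Theta$ standard normal and each $\phi_j\in\mathcal F$ vanishing at the training inputs. Put $\tau(A)=\mathrm{tr}(K_A^{-1}\mathrm{Cov}(Z_A))$, and suppose $\mathbb E\tau(A)<\infty$. Then*
$$\Delta(Q)\ge\mathbb E\,G(A)-\tfrac12\mathbb E\,\tau(A),$$
*where $G(A)\ge0$, and*
$$G(A)\ge\frac12\sum_{u\in U}\log\Big(1+\frac{w_u}{v_Q(u)}\Big)\quad\text{whenever}\quad\mathrm{Cov}(Z_U)\succeq\mathrm{diag}(w_u)\succeq0.$$

*Proof.* Take $Z$ independent of $f\sim Q$. The law of $f+Z$ lies in $\mathcal Q$ and has the same likelihood term as $Q$. By (3), the first claim holds with $G(A)=\mathrm{Ent}(f_A+Z_A)-\mathrm{Ent}(f_A)\ge0$.

Under the stated condition, $Z_U$ is distributed as a vector of independent $\mathcal N(0,w_u)$ variables plus a further independent Gaussian vector. The latter cannot decrease entropy. Add the former one coordinate at a time, and apply Proposition 1 with $X=f(u)$ and $Y$ the other coordinates. Since $e^{2\mathrm{Ent}(X\mid Y)}\le2\pi e\,v_Q(u)$, each step gains at least $\frac12\log(1+w_u/v_Q(u))$. ∎

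If $\mathrm{Var}\,Z\le\bar w$ everywhere, then $\mathrm{Cov}(Z_U)\preceq r\bar wI$, and so
$$\tau(A)\le r\bar w\sum_{u\in U}(K_A^{-1})_{uu}.\tag{6}$$

### B.2 Proof of Proposition 3

Let $w:\mathcal X\to(0,1]$ be measurable. Choose continuous $w_n:\mathcal X\to[0,1]$ that vanish at the training inputs and converge to $w$ almost everywhere. Let $(p_{nj})_j$ be a finite continuous partition of unity whose supports have diameter at most $1/n$.

By Lemma 1 there are $\phi_{nj}\in\mathcal F$, vanishing at the training inputs, with $\sum_j\|\phi_{nj}-\sqrt{w_np_{nj}}\|_\infty^2\le n^{-2}$. The corresponding processes $Z_n$ have variance at most $4$. For almost every $U$,
$$\mathrm{Cov}(Z_{n,U})\to\mathrm{diag}(w(u))_{u\in U}.$$

The right side of (6), with $\bar w=4$, has expectation $4r^2\int\kappa<\infty$. Dominated convergence gives $\mathbb E\tau_n(A)\to r\int w\kappa$. For each $\theta<1$ and almost every $U$, eventually $\mathrm{Cov}(Z_{n,U})\succeq\theta\,\mathrm{diag}(w(u))$. Lemma 3 and Fatou's lemma therefore yield
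$$\Delta(Q)\ge\frac r2\int\Big[\log\Big(1+\frac w{v_Q}\Big)-w\kappa\Big].$$
Since $\kappa\ge1$, we may take $w=\max(\delta,1/\kappa-v_Q)$ for $0<\delta<1$. The integrand is then at least $\log_+(1/(\kappa v_Q))-(1-\kappa v_Q)_+-\delta\kappa$. Let $\delta\to0$. ∎

### B.3 Proof of Proposition 4

As $2\alpha<d$, integrating (5) over $u_2,\dots,u_r$ gives
$$\kappa(x)\le C_m\,\mathbb E_S\prod_{a\in S}|x-a|^{-2\alpha}.\tag{7}$$
For each $S$ the singularities are distinct and integrable, so $\int\kappa<\infty$. Proposition 3 then implies
$$\int\log_+\frac1{\kappa v_Q}\le1+\frac{2\Delta(Q)}r.\tag{8}$$

Maclaurin's inequality states that $\mathbb E_S\prod_{a\in S}t(a)\le\big(N^{-1}\sum_it(x_i)\big)^b$ for non-negative $t$. Suppose $\nu<\infty$. We have $\int_{\mathbb R^d}\omega_h=Ch^d$, so (4) and $\log(1+t)\le t$ give
$$\log_+\big(h^{2\nu}\kappa(x)\big)\le C+Crh^d+\frac bN\sum_{i=1}^N\omega_h(x-x_i).$$
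The right side integrates to at most $C+Cmh^d$. With $h=m^{-1/d}$ we obtain $\int\log_+(m^{-2\nu/d}\kappa)\le C$. Adding this to (8) proves the first claim. The second follows from Jensen's inequality, $\bar v_Q\ge\exp\int\log v_Q$.

If $\nu=\infty$, then (7) and Maclaurin's inequality give $\log_+\kappa(x)\le C_m+bN^{-1}\sum_i|x-x_i|^{-2}$. The integral of this is bounded independently of the data, and we conclude in the same way. ∎

### B.4 Proof of Proposition 6, part 3

Here $d=2$ and $\alpha=1$, and constants may depend on $m$. Divide $\mathcal X$ into $n^2$ equal squares, with $n=\lceil\sqrt{2(N+r)}\rceil$. Call a square empty if its interior contains no training input.

Fix a smooth $\psi$ with values in $[0,1]$, supported in the open unit square and equal to $1$ on a set of area $1/2$. Place a rescaled copy $\psi_j$ in each empty square. By Lemma 1, choose $\phi_j\in\mathcal F$ that vanish at the training inputs and satisfy $\sum_j\|\phi_j-\psi_j\|_H^2\le1/(4r)$. For a constant $w>0$, let $Z=\sqrt w\sum_j\Theta_j\phi_j$. Its variance is at most $4w$.

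With probability at least $4^{-r}$, the points of $U$ lie in distinct sets $\{\psi_j=1\}$. On this event the matrix $(\phi_j(u))_{u,j}$ is within $1/2$, in operator norm, of a matrix with orthonormal rows. Hence $\mathrm{Cov}(Z_U)\succeq(w/4)I$. Given the event, $v_Q(u_1)$ has mean at most $4^r\bar v_Q$. Jensen's inequality gives
$$\mathbb E\,G(A)\ge c\log(1+cw/\bar v_Q).$$

By (K1) and (K2), we always have $\tau(A)\le w\sum_j\|\phi_j\|_H^2\le Cwn^{2+2\nu}$. Use this bound when some point of $U$ is within $n^{-1-\nu}$ of another point of $A$, an event of probability at most $Cn^{-2-2\nu}$. Otherwise use (5) and (6). This gives $\mathbb E\tau(A)\le Cw\,\Xi_N$, where
$$\Xi_N=1+\mathbb E_A\prod_{a\in A\setminus\{u_1\}}\max\big(|u_1-a|,n^{-1-\nu}\big)^{-2}.$$

Take $w=1/\Xi_N$. Lemma 3 and $\Delta(Q_N)\le m$ imply $1/\bar v_{Q_N}\le C\,\Xi_N$. After averaging over the data, the points of $A$ are i.i.d. uniform, so $\mathbb E\,\Xi_N\le C(\log N)^{m-1}$. Markov's inequality completes the proof. ∎

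## Appendix C. Upper bounds on the variance

### C.1 Preliminaries

For $g\in C(\mathcal X)$, define $R_N(g)=\mathbb E_A[g_A^\top K_A^{-1}g_A]$, together with
$$\mathcal E_N(g)=\frac1{\lambda\sigma^2}\sum_ig(x_i)^2+R_N(g),\qquad J_N(g)=\frac1{\lambda\sigma^2}\sum_i(y_i-g(x_i))^2+R_N(g).$$

**Lemma 4.** *For any distribution of measurement sets of size $m$, and every $Q\in\mathcal Q$,*
$$\mathbb E_Q\,\mathcal E_N(f-\mu_Q)\le2m+4\Delta(Q),\qquad J_N(\mu_Q)\le\inf_{\mathcal F}J_N+2\Delta(Q).$$

*Proof.* Shrinking $f-\mu_Q$ by $1/\sqrt2$ halves all covariances and lowers $\mathrm{Ent}(f_A)$ by $\frac m2\log2$. By (3), this changes $\mathcal L/\lambda$ by $\frac14\mathbb E_Q\mathcal E_N(f-\mu_Q)-\frac m2\log2$. The change is at most $\Delta(Q)$, which gives the first bound.

Also by (3), $\mathcal L(Q)/\lambda$ equals $-\frac12J_N(\mu_Q)$ plus a term depending only on the law of $f-\mu_Q$. Within $\mathcal Q$, the mean can be shifted to any element of $\mathcal F$. This gives the second bound. ∎

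Consequently, an inequality
$$\|g\|^2\le\varepsilon_N\,\mathcal E_N(g)\quad\text{for all }g\in C(\mathcal X)\tag{9}$$
implies $\bar v_Q\le\varepsilon_N(2m+4\Delta(Q))$. We prove three such inequalities.

### C.2 Proof of Proposition 5

We begin with a standard sampling inequality. Let $|g|_{s,\Omega}$ be the top-order Sobolev seminorm on a cube $\Omega$ of side $h$, of Slobodeckij type if $s$ is not an integer. Divide $\Omega$ into $M=q^d$ equal subcubes. For a large enough constant $q$, whenever $S$ meets every subcube,
$$\sup_\Omega g^2\le Ch^{2\nu}|g|_{s,\Omega}^2+C\sum_{a\in S\cap\Omega}g(a)^2.\tag{10}$$
Indeed, for $h=1$ and $0<\theta<\alpha$, the Sobolev embedding into $C^\theta$ gives $\sup_\Omega|g|\le\max_{S\cap\Omega}|g|+Cq^{-\theta}(|g|_{s,\Omega}+\sup_\Omega|g|)$. For large $q$ the last term can be absorbed on the left. Rescaling gives (10).

If $b<M$, then $m$ is bounded, and the proposition follows from $R_N(g)\ge\|g\|^2$. Otherwise, put $n=\lfloor b^{1/d}\rfloor$ and divide $\mathcal X$ into $n^d$ cubes of side $h=1/n$, each with $M$ subcubes. By a Chernoff bound, with probability at least $1-Cme^{-cN/m}$ every subcube contains at least $N/(2Mn^d)$ inputs. We work on this event.

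Call a cube good if $S$ meets all its subcubes and $U$ meets the cube. To bound the probability of this, draw $S$ sequentially and form $M$ blocks of $\lfloor b/M\rfloor$ draws. Given the earlier blocks, the $j$th subcube has been hit by the end of block $j$ with probability at least $1-e^{-1/(4M^2)}$. Independently, $U$ meets the cube with probability at least $1-e^{-1}$, because $r\ge n^d$. So each cube $\Omega$ is good with probability at least $c$. Given that it is good, its first point $u_\Omega$ of $U$ is uniform on $\Omega$.

Apply (10) to the minimum-norm interpolant of $g_A$, and sum over the good cubes. The squared seminorms sum to at most $C$ times its squared $H$-norm. By (K1),
$$\sum_{\Omega\text{ good}}g(u_\Omega)^2\le Cn^{-2\nu}g_A^\top K_A^{-1}g_A+C\sum_{a\in S}g(a)^2.$$
Taking expectations gives $cn^d\|g\|^2\le Cn^{-2\nu}R_N(g)+C\frac bN\sum_ig(x_i)^2$. Since $n^d\asymp b\asymp m$, this is (9) with $\varepsilon_N=C(m^{-1-2\nu/d}+\lambda\sigma^2/N)$. ∎

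### C.3 Proof of Proposition 6, parts 1 and 2

Constants may now depend on $\lambda$ and $\sigma$. By Cauchy–Schwarz and (K3), for distinct $u,a\in A$,
$$(g(u)-g(a))^2\le\gamma(|u-a|)\,g_A^\top K_A^{-1}g_A.\tag{11}$$
Take $u=u_1$ and let $a$ be a uniform element of $S$. Then
$$R_N(g)\ge\frac1N\sum_i\int\frac{(g(x)-g(x_i))^2}{\gamma(|x-x_i|)}\,dx.$$

Put $\delta=1/\lceil N^{1/(2d)}\rceil$ and $W(x)=N^{-1}\sum_i1/\gamma(|x-x_i|+\delta)$. We have $g(x)^2\le2(g(x)-g(x_i))^2+2g(x_i)^2$ and $1/\gamma(\delta)\le CN$. Therefore
$$\int g^2W\le2R_N(g)+\frac2{N\gamma(\delta)}\sum_ig(x_i)^2\le C\,\mathcal E_N(g).$$

By a Chernoff bound and the Borel–Cantelli lemma, almost surely for all large $N$, each grid cube of side $\delta$ contains at least $N\delta^d/2$ inputs. For every $x\in\mathcal X$, an orthant of the ball of radius $1/2$ about $x$ lies in $\mathcal X$. Hence
$$W(x)\ge\frac12\int\frac{dx'}{\gamma(|x-x'|+(1+\sqrt d)\delta)}\ge c\,\Gamma_N,\qquad\Gamma_N=\int_\delta^{1/2}\frac{t^{d-1}}{\gamma(t)}\,dt.$$
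So (9) holds with $\varepsilon_N=C/\Gamma_N$. For $d\le2\alpha$ we have $\Gamma_N\to\infty$, including in the case $d=2$, $\nu=1$. For $\nu>1$, we have $\Gamma_N\asymp N^{1/2}$ if $d=1$ and $\Gamma_N\asymp\log N$ if $d=2$. This proves the claims about the variance.

Now let $y_i=f_0(x_i)$ with $f_0\in H$. Lemma 1 and (K1) give $\inf_{\mathcal F}J_N\le\|f_0\|_H^2$. By Lemma 4,
$$\mathcal E_N(\mu_{Q_N}-f_0)\le2J_N(\mu_{Q_N})+2R_N(f_0)\le4\|f_0\|_H^2+4m.$$
Applying (9) gives $\|\mu_{Q_N}-f_0\|\to0$. ∎

### C.4 Nearest-neighbour measurement sets

Let $A$ consist of a uniform point and its nearest training input, and let $\mathcal Q$ be the family of all Gaussian approximate posteriors. Put $t_N=\sup_x\min_i|x-x_i|$. Each Voronoi cell has volume at most $(2t_N)^d$, so (11) gives
$$\|g\|^2\le2\gamma(t_N)R_N(g)+2(2t_N)^d\sum_ig(x_i)^2.$$
Fix $\lambda$ and $\sigma$. By Lemma 4, $\bar v_{Q_N}\to0$ whenever $t_N\to0$ and $\Delta(Q_N)$ is bounded.

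## Appendix D. The limit of the predictive mean

In this appendix $d>2\alpha$, and constants may depend on $m$.

### D.1 The operator, and part 1 of Proposition 7

Let $a_1,\dots,a_m$ be i.i.d. uniform, and let $\Lambda$ be the inverse of their kernel matrix. For a pair $F=(p,g)$ of $L^2$ functions, put
$$F_a=\big(p(a_1),\dots,p(a_b),g(a_{b+1}),\dots,g(a_m)\big),\qquad B(F,F')=\mathbb E\big[F_a^\top\Lambda F'_a\big].$$
We abbreviate $B(F,F)$ to $B(F)$. The kernel matrix has trace $m$ and $\Lambda$ is positive definite, so
$$I/m\preceq\Lambda\preceq m\,\mathrm{diag}(\Lambda).\tag{12}$$
By (5), $\sup_x\mathbb E[\Lambda_{11}^{1+\epsilon}\mid a_1=x]<\infty$ for some $\epsilon>0$. Thus $B$ is an inner product equivalent to the usual one on $L^2\times L^2$.

Define $Tp$ as the minimizer of $g\mapsto B((p,g))$. Equivalently,
$$B\big((p,Tp),(0,e)\big)=0\quad\text{for all }e\in L^2.\tag{13}$$
When $r=1$ and $p=f_0$, the part of $F_a^\top\Lambda F_a$ that involves $g$ is $(g(a_m)-\hat f_S(a_m))^2/v_P(a_m\mid S)$, with $S=\{a_1,\dots,a_b\}$. Minimizing pointwise gives (2).

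*Compactness.* Split $B=B^{\rm far}+B^{\rm near}$, according to whether or not all pairwise distances are at least $\delta$. On the first event, $\Lambda\preceq C_\delta I$ by compactness. Given $a_1$, the second event has probability at most $C\delta^d$. By (12) and Hölder's inequality,
$$B^{\rm near}(F)\le\eta(\delta)\|F\|^2,\qquad\eta(\delta):=m^2\sup_x\mathbb E[\Lambda_{11}\mathbf 1_{\rm near}\mid a_1=x]\to0\quad(\delta\to0).\tag{14}$$
The form $(p,e)\mapsto B^{\rm far}((p,0),(0,e))$ has a bounded integral kernel, so its operator is compact. By (14), the operator of $(p,e)\mapsto B((p,0),(0,e))$ is a norm limit of these, and is also compact. By (13), $-T$ is this operator followed by the bounded inverse of the operator of $(g,e)\mapsto B((0,g),(0,e))$. Hence $T$ is compact.

*Bias.* By exchangeability of the points and (12),
$$B\big((p,p),(0,p)\big)=\frac rmB\big((p,p)\big)\ge\frac rm\|p\|^2.$$
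Subtracting (13) with $e=p$ gives
$$\frac rm\|p\|^2\le B\big((0,p-Tp),(0,p)\big)\le C\|p-Tp\|\,\|p\|.$$
This proves part 1. ∎

### D.2 Part 2 of Proposition 7

For $z\in\mathbb R^N$ and bounded $g$, let $(z,g)_A$ have entry $z_i$ at $x_i\in S$ and entry $g(u)$ at $u\in U$. Define $B_N=B_N^{\rm far}+B_N^{\rm near}$ as above, with the measurement set $A$ in place of $a$. These forms are finite, since (5) gives $\mathbb E_A\mathrm{tr}K_A^{-1}<\infty$.

Fix $g\in C(\mathcal X)$ and $\delta>0$, and write $Y=(y,g)$. By Lemma 1, there is a uniformly bounded sequence in $\mathcal F$ that takes the value $y_i$ at each $x_i$ and converges to $g$ almost everywhere. Dominated convergence gives $\inf_{\mathcal F}J_N\le B_N(Y)$.

Put
$$z_i=\mu_{Q_N}(x_i)-y_i,\qquad e=\mu_{Q_N}-g,\qquad D^2=\frac{|z|^2}{\lambda\sigma^2}+B_N\big((z,e)\big).$$
By (12), $\|e\|\le\sqrt m\,D$. Expanding the quadratic form gives $J_N(\mu_{Q_N})=B_N(Y)+2B_N(Y,(z,e))+D^2$. Lemma 4 therefore yields
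$$D^2\le2\big|B_N(Y,(z,e))\big|+2\Delta(Q_N).\tag{15}$$
We split the cross term into three parts. Expectations below are over the data. Under them, $S$ and its targets form an i.i.d. sample of size $b$.

*Close configurations.* By Cauchy–Schwarz, $|B_N^{\rm near}(Y,(z,e))|\le B_N^{\rm near}(Y)^{1/2}D$. As in (14),
$$\mathbb EB_N^{\rm near}(Y)\le\eta(\delta)\big(\|f_0\|^2+\sigma_0^2+\|g\|^2\big).$$

*Training residuals.* We have $B_N^{\rm far}((z,0))\le C_\delta b|z|^2/N$. Hence
$$|B_N^{\rm far}(Y,(z,0))|\le B_N(Y)^{1/2}\big(C_\delta b\lambda\sigma^2/N\big)^{1/2}D,$$
and $\mathbb EB_N(Y)$ is a finite constant independent of $N$.

*Uniform points.* We have $B_N^{\rm far}(Y,(0,e))=\int\zeta_Ne$, where
$$\zeta_N(x)=r\,\mathbb E_A\big[\mathbf 1_{\rm far}\,(K_A^{-1}Y_A)_{u_1}\,\big|\,u_1=x\big].$$
For each $x$, this is a U-statistic of order $b$ in the data. Its kernel has second moment bounded uniformly in $x$. Its variance is at most $b/N$ times that moment (Hoeffding, 1948), so $\mathbb E\|\zeta_N-\zeta\|^2\to0$, where $\zeta=\mathbb E\zeta_N$. For deterministic $e'\in L^2$, (13) gives
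$$\int\zeta e'=B^{\rm far}\big((f_0,g),(0,e')\big)=B\big((0,g-Tf_0),(0,e')\big)-B^{\rm near}\big((f_0,g),(0,e')\big).$$
Therefore $\|\zeta\|\le C\|g-Tf_0\|+\eta(\delta)\|(f_0,g)\|$. This part of the cross term is at most $\sqrt m\,\|\zeta_N\|D$.

Together, the three bounds give $|B_N(Y,(z,e))|\le\theta_ND$, for random variables $\theta_N$ with
$$\limsup_{\delta\to0}\,\limsup_{N\to\infty}\,\mathbb E\theta_N\le C\|g-Tf_0\|.$$
By (15), $D\le2\theta_N+\sqrt{2\Delta(Q_N)}$. Finally,
$$|z|^2\le\lambda\sigma^2D^2,\qquad\|\mu_{Q_N}-Tf_0\|\le\|g-Tf_0\|+\sqrt m\,D.$$
The left sides do not depend on $g$ or $\delta$. Choose $g$ close to $Tf_0$ in $L^2$, and then choose $\delta$ small. Markov's inequality shows that both left sides tend to zero in probability. ∎
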